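# Nonnegative Sparse Phase Retrieval with a Small Penalty: Spurious Local Minimizers for Every Object on Large Prime Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonnegative sparse regularization for Fourier phase retrieval on a periodic $N\times N$ grid, with exact data and no support constraint. Fix any nonzero, nonnegative, finitely supported object. For every sufficiently large prime $N$ and every regularization parameter $0\le\alpha\le\kappa/N$, where $\kappa>0$ depends on the object, we construct a local minimizer that is asymptotically orthogonal to all solutions. It lies in a set with nonempty interior that the error reduction iteration cannot leave. Such trapping sets also exist for each sufficiently small fixed $\alpha>0$, on all grids whose size is a multiple of a suitable prime. For prime $N$ the squared misfit is $O(1/N)$, and we prove that this order is optimal. For a single point source we determine the sharp constant, and we construct $\exp(N^{2/3-o(1)})$ spurious local minimizers along a sequence of grids and parameters.

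**Keywords:** *Error reduction, Flat spectrum, Nonnegative sparse regularization, Phase retrieval, Spurious local minimizers.*

## 1 Introduction

Several imaging methods require finding a nonnegative array $f$ on the grid $G=\mathbb Z_N^2$ such that
$$|\hat f|=b,\qquad \hat f(\xi)=\sum_{z\in G}f(z)e^{-2\pi i\xi\cdot z/N}. \tag{1}$$
We take exact data $b=|\hat f_0|$. Here $f_0$ is an *object*, that is, a nonnegative, finitely supported function on $\mathbb Z^2$, read modulo $N$. We normalize its sum to be one, so that $b\le1$. A *solution* is any $f\ge0$ satisfying (1).

Muoi, Hào, Sahoo, Tang, Cong and Dang [11] treat (1) by nonnegative sparse regularization. With the unitary Fourier transform, and after elimination of the phase variable, their problem is
$$\min_{f\ge0}\ \Theta(f):=R(f)^2+\alpha\, m(f),\qquad R(f)^2=\mathbb E(|\hat f|-b)^2,\qquad m(f)=\sum_zf(z). \tag{2}$$
The symbol $\mathbb E$ denotes the mean over all frequencies. Local minimizers are understood relative to the cone $f\ge0$, and we call them *spurious* if they are not global.

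Remark 4.1(b) of [11] allows that local minimizers may exist, and suggests that the algorithms reach the solution when it is sufficiently sparse. One may therefore hope for a global convergence theorem for sparse objects. We show that sparsity alone gives no such theorem, even for a single point.

Stagnation of the error reduction method [6] is well documented numerically [7, 12]. Pauwels, Beck, Eldar and Sabach [13] proved that alternating minimization for problems such as (2) converges to a critical point. Barnett, Epstein, Greengard and Magland [2] explain ill-conditioning through the geometry near a solution. They also discuss uniqueness for nonnegative objects whose autocorrelation has small support. Stability on a prescribed support is studied in [14]. Zhang [15] constructed spurious minima in nonnegative low-rank recovery for specially chosen instances. In our problem neither the operator nor the object can be chosen, and we know of no earlier existence theorem for spurious minimizers of (2) that covers every object.

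Our results are the following.

- For every object, (2) has a spurious local minimizer whenever $N$ is a large prime and $0\le\alpha\le\kappa/N$. The same holds when $N$ is a multiple of a large prime $p$ and $p^{-3/2}/\kappa\le\alpha\le\kappa/p$. An open set of starting points is trapped far from all solutions (Theorem 3.1).
- For prime $N$ these minimizers have $R^2=O(1/N)$. Conversely, for large $N$, a nonnegative array with $NR^2$ sufficiently small is close to a solution. For a point source the asymptotic threshold is exactly $NR^2=1$ (Theorem 4.1).
- For suitable $N$ and $\alpha$, a point source has at least $\exp(N^{2/3-o(1)})$ spurious local minimizers (Theorem 5.1).

The construction is suggested by the speckle model of [11], in which convolution with a scatterer nearly preserves the Fourier modulus. We convolve the object with an ideal sparse scatterer and prove that an energy barrier surrounds the result.

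The combinatorial ingredients are classical. Nonnegative arrays with flat spectrum are used as coded apertures [5], the parabola is the basic planar function [4], and Section 5 adapts McFarland's difference sets [10]. Designs also give local optimizers of a different functional in [1]. Our contribution is the proof of local minimality for (2), which needs no genericity, uniqueness or transversality assumption on the object.

Section 2 introduces the scatterer and Section 3 constructs the barrier. Section 4 proves the lower bound on the misfit. Section 5 counts minimizers for a point source.

## 2 A nonnegative filter with flat spectrum

We write $\|\cdot\|$ for the $\ell^2$ norm, so that $\|f\|^2=\mathbb E|\hat f|^2$. We also put
$$f[Y]=\sum_{z\in Y}f(z),\qquad \mathbb E_\Gamma F=\mathbb E(1_\Gamma F),\qquad (f\star f)(t)=\sum_zf(z)f(z+t).$$
The transform of $f\star f$ is $|\hat f|^2$.

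Let $S=\operatorname{supp}f_0$, $D=S-S$ and $B=S+D$. A matrix in $GL_2(\mathbb Z)$ permutes both the grid points and the frequencies, so it does not affect our statements. After applying $(x,y)\mapsto(Kx+y,x)$ with $K$ large, we may assume that the first coordinate is injective on $B-B$, and hence on $B$ and $S$. We take $N$ so large that this remains true modulo $N$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $f_0$.

Let $p$ be an odd prime and $N=pM$. The subgroup $H=MG$ is isomorphic to $\mathbb F_p^2$. Define
$$P=\{M(t,t^2):t\in\mathbb F_p\},\quad V=\{M(0,t):t\in\mathbb F_p\},\quad u_1=p^{-1/2}1_P,\quad u_2=p^{-1}1_V.$$
A *curve* is a translate of the parabola $P$ or of the line $V$. Two distinct curves share at most one point. The evaluation of quadratic Gauss sums gives the following table.

| Set | Condition modulo $p$ | Proportion of frequencies | $\hat u_1$ | $\hat u_2$ |
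|---|---|---|---|---|
| $\Gamma_1$ | $\xi_2\ne0$ | $1-p^{-1}$ | modulus $1$ | $0$ |
| $\Gamma_2$ | $\xi_2=0,\ \xi_1\ne0$ | $p^{-1}-p^{-2}$ | $0$ | $1$ |
| $\Gamma_0$ | $\xi_1=\xi_2=0$ | $p^{-2}$ | $\sqrt p$ | $1$ |

Thus the nonnegative array
$$f_*=f_0*(u_1+u_2) \tag{3}$$
fits the data exactly outside $\Gamma_0$. Its mass is $m_*=\sqrt p+1$. The next two lemmas control perturbations supported on curves.

**Lemma 2.1** *Let $\hat\gamma=\hat u_1^2\,1_{\Gamma_1}$ and $\mathcal B(v,v')=\sum_{z,z'}v(z)v'(z')\gamma(z+z')$. Then $\gamma$ is real and $\|\gamma\|_\infty\le1/p$. If each of the real arrays $v,v'$ is supported on a curve and has sum zero, then*
$$|\mathcal B(v,v')|\le2p^{-1/4}\|v\|\|v'\|.$$

**Proof.** Let $\chi$ be the Legendre symbol. We have $\gamma=u_1*u_1-p^{-1}1_H$. The equation $t^2+(x-t)^2=y$ has $1+\chi(2y-x^2)$ solutions. Hence $\gamma$ vanishes outside $H$, and
$$\gamma(M(x,y))=p^{-1}\chi(2y-x^2).$$

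If the sum of the two curves lies outside $H$, the form vanishes. Otherwise, parametrizing the curves by $t,t'$, its matrix is $p^{-1}A$ with $A_{tt'}=\chi(q_t(t'))$ for certain polynomials $q_t$.

For two parabolas there is $(\beta_1,\beta_2)\in\mathbb F_p^2$ such that
$$q_t(t')=(t-t')^2-2\beta_1(t+t')+2\beta_2-\beta_1^2.$$
If $\beta_1=\beta_2=0$, then $A$ is the all-ones matrix minus the identity, which has norm one on vectors of sum zero.

Otherwise the $q_t$ are distinct monic quadratics, and their discriminant $4(4\beta_1t+2\beta_1^2-2\beta_2)$ vanishes for at most one $t$. So $q_tq_s$ is not a square when $t\ne s$. Weil's bound states that $|\sum_x\chi(F(x))|\le3\sqrt p$ for every monic quartic $F$ that is not a square [9, Theorem 5.41]. The absolute row sums of $AA^T$ are therefore at most $p+3p^{3/2}\le4p^{3/2}$.

If one curve is a line, by symmetry we take it to be the second. Then $q_t(t')=2t'+\theta(t)$, where $\theta$ has degree one or two. Rows with different values of $\theta$ have inner product $-1$, and each value is taken at most twice. The absolute row sums of $AA^T$ are at most $3p$.

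In the last two cases $\|A\|\le2p^{3/4}$, as required. ■

**Lemma 2.2** *For each $K$ there is $c_K>0$ such that, for all large $N$, every array $v$ supported on a union of $K$ curves satisfies $\|v*f_0\|\ge c_K\|v\|$.*

**Proof.** Consider the mixed norm $\|F\|_\circ=\big(\mathbb E_{\xi_2}(\mathbb E_{\xi_1}|F|^4)^{1/2}\big)^{1/2}$. Write $v=\sum_{i=1}^K v_i$ with disjoint supports, each contained in a curve.

On a line, $|\hat v_i|$ does not depend on $\xi_1$, so $\|\hat v_i\|_\circ=\|v_i\|$. On a parabola, the sum of two points determines them up to order. Hence
$$\|\hat v_i\|_\circ^4\le\mathbb E|\hat v_i|^4=\|v_i*v_i\|^2\le2\|v_i\|^4.$$
It follows that $\|\hat v\|_\circ^2\le2K\|v\|^2$.

For fixed $\xi_2$ we can write $|\hat f_0|=\ell\prod_{j=1}^n|e^{-2\pi i\xi_1/N}-\zeta_j|$. Here $n$ is the horizontal width of $S$, and $\ell>0$ is the value of $f_0$ at the unique rightmost point of $S$. Only the roots $\zeta_j$ depend on $\xi_2$.

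A disc of radius $\tau\le1/2$ contains at most $\tau N+1$ of the $N$-th roots of unity. So $|\hat f_0|<\ell\tau^n$ for a proportion at most $n(\tau+1/N)$ of the values of $\xi_1$. Fix $\tau$ so that this proportion is at most $(4K)^{-2}$ for large $N$. By the Cauchy–Schwarz inequality in $\xi_1$, these frequencies contribute at most $\|\hat v\|_\circ^2/(4K)\le\|v\|^2/2$ to $\mathbb E|\hat v|^2$. Hence $\|v*f_0\|^2\ge\ell^2\tau^{2n}\|v\|^2/2$. ■

## 3 Spurious local minimizers for every object

We first show that, near $f_*$, the mass cannot be lowered without a misfit outside $\Gamma_0$. We then turn this into an energy barrier.

### 3.1 Estimates near the blurred object

Let $\mathcal C$ consist of the $2|B|$ distinct curves $s+P$ and $s+V$ with $s\in B$. Let $T$ be their union, and let $Z$ be the set of points on at least two of them. Then $|T|\le Cp$ and $|Z|\le C$.

For $f\ge0$ and $s\in B$, let $a_1(s)$ be the mean of $\sqrt p\,f$ on $(s+P)\setminus Z$, and let $a_2(s)$ be the mean of $pf$ on $(s+V)\setminus Z$. Extend $a_1,a_2$ by zero and define $h$ by
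$$f=a_1*u_1+a_2*u_2+h. \tag{4}$$
This decomposition is linear in $f$. For $f_*$ it gives $a_1=a_2=f_0$ and $h=0$. In general $a_j\ge0$, and
$$h\ge0\ \text{ outside }T,\qquad h[L\setminus Z]=0\quad(L\in\mathcal C). \tag{5}$$

Put $w=h[G\setminus T]\ge0$. A curve outside $\mathcal C$ meets $T$ in at most $2|B|$ points. Thus (5) implies
$$\|h\|_1\le w+C\sqrt p\,\|h\|,\qquad m(h)\ge w-C\|h\|, \tag{6}$$
$$|h[L]|\le w+C\|h\|\ \text{ for every curve }L,\qquad |h[L]|\le C\|h\|\ \text{ for }L\in\mathcal C. \tag{7}$$
Since the cosets of $V$ are disjoint, the same observation and Parseval's identity on $G/V$ give
$$p\,\mathbb E_{\Gamma_0\cup\Gamma_2}|\hat h|^2=\sum_{L\in G/V}h[L]^2\le C(w^2+\|h\|^2). \tag{8}$$

**Lemma 3.1** *For large $p$, every $h$ satisfying (5) obeys*
$$\|h\|^2\le C\,\mathbb E_{\Gamma_1}\big(\operatorname{Re}(\hat h\,\overline{\hat f_0\hat u_1})\big)^2+Cw^2/p.$$

**Proof.** Let $k(z)=\sum_sf_0(s)h(z+s)$, so that $\hat k=\hat h\overline{\hat f_0}$. From $2(\operatorname{Re}\zeta)^2=|\zeta|^2+\operatorname{Re}\zeta^2$ we obtain
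$$2\,\mathbb E_{\Gamma_1}\big(\operatorname{Re}(\hat k\overline{\hat u_1})\big)^2=\|h*f_0\|^2-\mathbb E_{\Gamma_0\cup\Gamma_2}|\hat k|^2+\mathcal B(k,k). \tag{9}$$

For the first term, write $h=h'+h''$, where $h'$ is the restriction of $h$ to $T+D$. Then $h''\ge0$, so $\|h''*f_0\|\ge\|f_0\|\|h''\|$. Moreover,
$$\langle h'*f_0,h''*f_0\rangle=\sum_{z,z'}h'(z)h''(z')(f_0\star f_0)(z-z')\ge0,$$
because the terms with $z\in T$ vanish and the others are nonnegative. The set $T+D$ is a union of boundedly many curves, so Lemma 2.2 applies to $h'$. Therefore $\|h*f_0\|^2\ge c\|h\|^2$.

By (8), the subtracted term in (9) is at most $C(w^2+\|h\|^2)/p$.

For the last term, write $k=k_1+k_2$, where $k_1$ comes from the restriction of $h$ to $T\setminus Z$. By (5), $k_1$ is a sum of boundedly many arrays, each supported on a curve, of sum zero and of norm at most $\|h\|$. Also $\|k_1\|_1\le C\sqrt p\|h\|$ and $\|k_2\|_1\le w+C\|h\|$. Lemma 2.1 gives
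$$|\mathcal B(k,k)|\le Cp^{-1/4}\|h\|^2+\frac Cp\,(w+\|h\|)(w+\sqrt p\,\|h\|).$$
Thus (9) is at least $(c-Cp^{-1/4})\|h\|^2-Cw\|h\|/\sqrt p-Cw^2/p$. Young's inequality completes the proof. ■

For $0<r\le1/2$, define the compact set
$$U=\{f\ge0:\ \|a_1-f_0\|_1\le r,\ \|a_2-f_0\|_1\le r,\ \|h\|_1\le r\}. \tag{10}$$
We use the abbreviations
$$d_j=a_j\star a_j-f_0\star f_0,\qquad \rho^2=\mathbb E_{\Gamma_1\cup\Gamma_2}(|\hat f|-b)^2,\qquad \Delta=\rho+w/\sqrt p.$$
The $d_j$ are supported in the fixed finite set $B-B$, so all their norms are equivalent.

**Lemma 3.2** *If $r$ is small and $p$ is large, every $f\in U$ satisfies*
$$\|h\|+\|d_1\|\le C\Delta,\qquad \|h\|_1+\|d_2\|\le C\sqrt p\,\Delta, \tag{11}$$
$$m(f)\ge m_*+w/2-C\sqrt p\,\rho. \tag{12}$$
*The constants do not depend on $r$.*

**Proof.** Put $\eta=r+p^{-1/2}$ and $\varepsilon=|\hat f|^2-b^2$. On $\Gamma_j$, for $j=1,2$, we have $\hat f=\hat a_j\hat u_j+\hat h$ and
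$$\varepsilon=\hat d_j+2\operatorname{Re}(\hat h\,\overline{\hat a_j\hat u_j})+|\hat h|^2. \tag{13}$$
Since $|\hat f|\le3$ there, $\mathbb E_{\Gamma_1\cup\Gamma_2}\varepsilon^2\le16\rho^2$.

Write $L_1=P$ and $L_2=V$, and define
$$X_j(t)=\sum_{s\in B}a_j(s)\big(h[s+t+L_j]+h[s-t+L_j]\big).$$
If $t\in D$ and $s\in S$, both curves in this expression belong to $\mathcal C$. Furthermore, $\sum_{s\notin S}a_j(s)\le r$. By (7),
$$|X_j(t)|\le C(w+\|h\|)\ \text{ for all }t,\qquad |X_j(t)|\le C(rw+\|h\|)\ \text{ for }t\in D. \tag{14}$$

For $t\in B-B$, multiply (13) by $e^{2\pi i\xi\cdot t/N}$. Apply $\mathbb E_{\Gamma_1}$ when $j=1$ and $p\,\mathbb E_{\Gamma_2}$ when $j=2$. We claim that this gives
$$d_1(t)+p^{-1/2}X_1(t)=O\big(\rho+\eta\|h\|+(\Delta+\|d_1\|)/p\big), \tag{15}$$
$$d_2(t)+X_2(t)=O\big(\sqrt p\,\rho+r(w+\|h\|)+(\|h\|_1+\|d_2\|)/p\big). \tag{16}$$

For (15), the contribution of $\varepsilon$ is at most $4\rho$, and that of $|\hat h|^2$ is at most $r\|h\|$. Averaging the other two terms over all frequencies gives exactly the left side. The added frequencies contribute at most $\|d_1\|_1/p+4p^{-3/2}\|h\|_1$, which we bound using (6).

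For (16), the contribution of $\varepsilon$ is at most $4\sqrt p\rho$, and that of $|\hat h|^2$ is at most $Cr(w+\|h\|)$ by (8). Extending the other two terms to $\Gamma_0\cup\Gamma_2$ costs at most $(\|d_2\|_1+4\|h\|_1)/p$ and gives $d_2[t+V]+X_2(t)$. Finally, $d_2[t+V]=d_2(t)$ because the first coordinate is injective on $B-B$.

From (14) and (15) we get $\|d_1\|\le C(\Delta+\eta\|h\|)$. Since $|\hat a_1-\hat f_0|\le r$ and $|\hat h|\le r$, identity (13) yields
$$\Big(\mathbb E_{\Gamma_1}\big(2\operatorname{Re}(\hat h\,\overline{\hat f_0\hat u_1})\big)^2\Big)^{1/2}\le4\rho+\|d_1\|+3r\|h\|.$$
Lemma 3.1 now gives $\|h\|\le C(\Delta+\eta\|h\|)$. For small $\eta$ this proves the first inequality of (11). The second follows from (6), (14) and (16).

To prove (12), note that $a_j\ge0$ implies $\sum_{t\in D}d_j(t)\le m(a_j)^2-1$. Also, for $x,y\ge0$, the inequality $x^2-1\ge-y$ implies $x-1\ge-y$. Sum (15) and (16) over $t\in D$, and use (11) and the second part of (14). We obtain
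$$m(a_1)\ge1-C(\rho+\eta\Delta),\qquad m(a_2)\ge1-C\sqrt p\,(\rho+\eta\Delta).$$
By (6) and (11), $m(h)\ge w-C\Delta$. Since $\eta\sqrt p\ge1$, it follows that
$$m(f)=\sqrt p\,m(a_1)+m(a_2)+m(h)\ge m_*+w-C\sqrt p\,\rho-C\eta w.$$
For small $\eta$ this is (12). ■

### 3.2 Trapping of the iterations

We use the majorization form of the algorithms, as in [13]. Given $f\ge0$, choose $y$ with $|y|=b$ and with $y=b\hat f/|\hat f|$ wherever $\hat f\ne0$. The convex function
$$Q(g)=\mathbb E|\hat g-y|^2+\alpha\,m(g)$$
satisfies $Q\ge\Theta$ and $Q(f)=\Theta(f)$. A *majorization step* replaces $f$ by any $f^+\ge0$ with $Q(f^+)\le Q(f)$.

Exact minimization of $Q$ is the iteration (28)–(29) of [11], and for $\alpha=0$ it is error reduction. Algorithm 4.1 of [11] is also covered, with any number of inner iterations. Indeed, write $Q(g)=\|g-q\|^2+\text{const}$ with $q$ real. Its inner iteration is $g\mapsto\max(2q-g,0)$, which does not increase any entry of $|g-q|$ when $g\ge0$.

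**Theorem 3.1** *For every object $f_0$ there are positive constants $\kappa,C,p_0$ with the following property. Let $p\ge p_0$ be prime, and assume either*

(A) *$N=p$ and $0\le\alpha\le\kappa/p$, or*

(B) *$p$ divides $N$ and $p^{-3/2}/\kappa\le\alpha\le\kappa/p$.*

*Then there is a compact set $W$ of nonnegative arrays, with nonempty interior, such that:*

(a) *$W$ contains a local minimizer of $\Theta$ and no global minimizer.*

(b) *For every $f\in W$ and every solution $f^\dagger$,*
$$R(f)^2\le C/p,\qquad \|f\|_\infty\le C/\sqrt p,\qquad \|f-f^\dagger\|^2\ge2\|f_0\|^2-C/\sqrt p.$$

(c) *Every majorization step starting in $W$ ends in $W$.*

(d) *In case (A), $|NR(f)^2-1|\le C(\alpha^2N^2+N^{-1/2})$ for all $f\in W$.*

**Proof.** We first choose $r$, using the usual factorization argument [8]. If $a\star a=f_0\star f_0$, the Laurent polynomial of $a$ divides a fixed nonzero Laurent polynomial. This leaves finitely many choices up to scalars and translations. The norm fixes the real scalar up to sign, and the condition $\operatorname{supp}a\subset B$ allows finitely many translations. So $f_0$ is isolated among such arrays. We can therefore fix $r$, small enough for Lemma 3.2, such that
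$$\mu:=\min\{\|a\star a-f_0\star f_0\|:\ \operatorname{supp}a\subset B,\ \|a-f_0\|_1=r\}>0.$$

Set $W=\{f\in U:\Theta(f)\le\Theta(f_*)\}$. We claim that
$$\sqrt p\,\Delta\le C(\kappa+p^{-1/4})\qquad(f\in W). \tag{17}$$

*Case (A).* Here $\Gamma_0=\{0\}$, so $\Theta(f)=\rho^2+\varphi(m(f))$ with $\varphi(x)=(x-1)^2/p^2+\alpha x$. Put $\beta=\varphi'(m_*)=\alpha+2p^{-3/2}$. Since $\rho$ vanishes at $f_*$, convexity and (12) give
$$\rho^2\le\beta\,(m_*-m(f))\le\beta\,(C\sqrt p\,\rho-w/2).$$
Consequently,
$$\rho\le C\beta\sqrt p,\qquad w\le C\beta p,\qquad 0\le m_*-m(f)\le C\beta p, \tag{18}$$
and (17) follows.

*Case (B).* On $\Gamma_0$ we have $|\hat f_*|-b=\sqrt p\,b$ and $|\hat f|\ge\sqrt p\,|\hat a_1|-3$. Moreover, $b\,\big||\hat a_1|-b\big|\le|\hat d_1|\le\|d_1\|_1$. By convexity of the square,
$$(|\hat f|-b)^2\ge pb^2+2\sqrt p\,b\,\big(|\hat f|-b-\sqrt p\,b\big)\ge pb^2-2p\|d_1\|_1-8\sqrt p.$$
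The set $\Gamma_0$ has proportion $p^{-2}$. Using (11), (12) and $w\le1$, we deduce from $\Theta(f)\le\Theta(f_*)$ that
$$\rho^2+\alpha\,(w/2-C\sqrt p\,\rho)\le C(\rho/p+p^{-3/2}).$$
Young's inequality gives $\rho^2+\alpha w\le C(\alpha^2p+p^{-3/2})$. Together with the two bounds on $\alpha$, this proves (17).

Now choose $\kappa\le1$ small and $p_0$ large. By (11) and (17), every $f\in W$ then satisfies $\sqrt p\Delta\le1$, $\|h\|_1<r$ and $\|d_j\|<\mu$ for $j=1,2$. Thus all three inequalities involving $r$ in (10) are strict on $W$. In other words, $U$ is a neighborhood, relative to the cone, of each point of $W$.

The derivative of $\Theta(\lambda f_*)$ at $\lambda=1$ is positive. For $\lambda$ slightly below one, a relative neighborhood of $\lambda f_*$ therefore lies in $W$. Hence $W$ has nonempty interior.

(a) A minimizer of $\Theta$ on $U$ lies in $W$, so it is a local minimizer on the cone. On $U$ we have $m(f)\ge(1-r)\sqrt p-r>1$. Hence
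$$\Theta(f)\ge(m(f)-1)^2/N^2+\alpha m(f)>\alpha=\Theta(f_0).$$

(b) We have $\rho^2\le1/p$, and $|\hat f|\le2\sqrt p+3$ on $\Gamma_0$. This bounds $R(f)^2$. The bound on $\|f\|_\infty$ follows from (4) and (11). A solution has mass one and norm $\|f_0\|$, so $\langle f,f^\dagger\rangle\le\|f\|_\infty$. Together with $\|f\|\ge\|f_0\|-R(f)$, this gives the distance bound.

(c) By convexity, $\Theta\le Q\le Q(f)\le\Theta(f_*)$ on the segment from $f$ to $f^+$. The intersection of this segment with $W$ is therefore both closed and relatively open. So it is the whole segment.

(d) This follows from $NR(f)^2=p\rho^2+(m(f)-1)^2/p$ and (18). ■

**Remark 3.1** For every sufficiently small fixed $\alpha>0$, Bertrand's postulate provides a prime $p\ge p_0$ with $(\kappa\alpha)^{-2/3}\le p\le\kappa/\alpha$. Case (B) then applies to every multiple $N$ of $p$. The spurious minimizers thus persist under arbitrarily large oversampling with $\alpha$ fixed.

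## 4 Optimality of the misfit

In case (A) the spurious minimizers have squared misfit of order $1/N$. We now show that no nonnegative array far from the solutions has a misfit of smaller order. Here $N$ need not be prime, and $\delta_z$ denotes the unit mass at $z$.

**Theorem 4.1**

(a) *For every object $f_0$ and every $\tau>0$ there is $\theta>0$ such that, for large $N$, each $f\ge0$ with $R(f)^2\le\theta/N$ is within distance $\tau$ of a solution.*

(b) *Let $f_0=\delta_0$ and $0<\theta<1$. For large $N$, each $f\ge0$ with $R(f)^2\le\theta/N$ satisfies $\min_z\|f-\delta_z\|\le C_\theta N^{-1/4}$. For every $\theta>1$ this conclusion fails on all large prime grids, even among local minimizers of (2) with $\alpha=0$.*

**Proof.** Write $R=R(f)$ and $E=R(2+NR)$. The zero frequency gives $|\hat f|\le m(f)\le1+NR$. Hence $\|f\star f-f_0\star f_0\|\le E$, and by nonnegativity
$$\sum_{z-z'\notin D}f(z)^2f(z')^2\le\sum_{t\notin D}(f\star f)(t)^2\le E^2.$$
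Translate $f$ so that its maximum $a$ is attained at $0$. Then
$$\|f\|^2\big(\|f\|^2-|D|a^2\big)\le E^2,\qquad a\,\|f1_{G\setminus D}\|\le E. \tag{19}$$
We also have $\big|\|f\|-\|f_0\|\big|\le R$.

(a) Here $R\le\sqrt\theta$ and $E\le\theta+2\sqrt\theta$. For small $\theta$, the first inequality of (19) gives $a\ge c$. The second then shows that $f'=f1_D$ satisfies $\|f-f'\|\le CE$. It follows that $\|f'\star f'-f_0\star f_0\|_\infty\le CE$.

For large $N$, the set $D-D$ embeds in $G$, so this is an inequality for bounded nonnegative arrays on the fixed set $D\subset\mathbb Z^2$. By compactness, the distance from $f'$ to the solutions tends to zero with $\theta$, uniformly in $N$.

(b) Write $f=a\delta_0+g$ with $g(0)=0$. By (19), $\|f\|\|g\|\le\theta+2N^{-1/2}$. Since $\|f\|=1+O(N^{-1/2})$, we get $a^2\ge(1-\theta^2)/2$ for large $N$.

Put $\zeta=\big||\hat f|-1\big|$. Then $\zeta\le NR$ and $|\hat g|\le3+\zeta$. Since $f\star f\ge ag$,
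$$a\|g\|^2\le\langle f\star f-\delta_0,g\rangle\le\mathbb E\,\zeta(2+\zeta)(3+\zeta)\le6R+5R^2+NR^3=O(N^{-1/2}).$$
Thus $\|g\|\le C_\theta N^{-1/4}$ and $|a-1|\le C_\theta N^{-1/2}$. The last assertion follows from Theorem 3.1(a), (b) and (d). ■

## 5 Local minimizers for a single point source

In this section $f_0=\delta_0$, so $b=1$ and the solutions are exactly the $\delta_z$. Following McFarland [10], we put lines of different directions into different cosets of $H$. We choose these cosets so that the second variation is easy to compute. Call a subset of $G/H\cong\mathbb Z_M^2$ *progression-free* if $k+k'=2k''$ holds in it only when $k=k'=k''$.

**Theorem 5.1** *Let $f_0=\delta_0$, let $p\ge7$ be prime, let $N=pM$, and assume*
$$2/p^2<\alpha<1/p-4/p^2.$$
*If $\mathbb Z_M^2$ has a progression-free subset with $\sigma\ge p+1$ elements, then (2) has at least*
$$p^{p+1}\frac{\sigma!}{(\sigma-p-1)!}$$
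*spurious local minimizers with pairwise different supports. Each satisfies $\|f\|_\infty\le1/p$ and $R(f)^2\le(2/p+\alpha p/2)^2+2/p$.*

**Proof.** Let $H_0,\dots,H_p$ be the subgroups of order $p$ in $H$. Choose lines $\Lambda_i=z_i+H_i$ such that the classes $z_i+H$ are distinct elements of the progression-free set. The number of choices is the one stated. The union $\Lambda=\bigcup_i\Lambda_i$ determines the lines, so it suffices to find a suitable minimizer with support $\Lambda$.

Let $\Omega_i$ be the set of frequencies whose character is trivial on $H_i$ but not on $H$. These sets partition $G\setminus\Gamma_0$, and each has proportion $(p-1)/p^2$. Write
$$\Theta(f)=1+\|f\|^2+\alpha m(f)-2J_0(f)-2J_1(f),\qquad J_0=\mathbb E_{\Gamma_0}|\hat f|,\quad J_1=\mathbb E_{G\setminus\Gamma_0}|\hat f|.$$
The functional $J_0$ depends only on the sums of $f$ over cosets of $H$, and it is $p^{-2}$-Lipschitz in $\ell^1$.

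For $v\ge0$ put $f_v=\sum_i(v_i/p)1_{\Lambda_i}$. On $\Omega_i$ we have $\hat f_v=v_ie^{-2\pi i\xi\cdot z_i/N}$. Therefore
$$\Theta(f_v)=1+\sum_i\Big(\frac{v_i^2}p+\alpha v_i-\frac{2(p-1)}{p^2}v_i\Big)-2J_0(f_v).$$
Let $v$ minimize this coercive function. Increasing $v_i$ gives the lower bound below, and then decreasing it gives the upper bound:
$$\tfrac12<1-\frac2p-\frac{\alpha p}2\le v_i\le1. \tag{20}$$

We show that $f_v$ is a local minimizer on the whole cone. Every nearby $f\ge0$ has the form $f_{v'}+h+k$. Here $v'$ is near $v$, the array $h=\sum_ih_i$ has each $h_i$ supported on $\Lambda_i$ with sum zero, and $k\ge0$ is supported outside $\Lambda$.

By (20), $J_1$ is smooth near $f_v$. Its gradient at $f_{v'}$ is
$$g=\sum_i\big(p^{-1}1_{\Lambda_i}-p^{-2}1_{z_i+H}\big).$$
Thus $\langle g,h\rangle=0$, and $g\le0$ outside $\Lambda$. The second derivative at $f_v$ is
$$J_1''(f_v)[h,h]=\sum_j\frac1{2v_j}\Big(\mathbb E_{\Omega_j}|\hat h|^2-\operatorname{Re}\mathbb E_{\Omega_j}\big(\hat h^2e^{4\pi i\xi\cdot z_j/N}\big)\Big).$$
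The last mean equals $p^{-1}(h*h)[2z_j+H_j]-p^{-2}(h*h)[2z_j+H]$. By the progression-free property, $h*h$ agrees on $2z_j+H$ with $h_j*h_j$. That array is supported on $2z_j+H_j$ and has sum zero, so the mean vanishes. Hence $J_1''(f_v)[h,h]\le\|h\|^2/(2\min_i v_i)$.

Adding $h$ to $f_{v'}$ changes neither $m$ nor $J_0$, and $h$ is orthogonal to $f_{v'}$. As $f\to f_v$, Taylor's formula therefore gives
$$\Theta(f_{v'}+h)-\Theta(f_{v'})\ge\Big(1-\frac1{2\min_iv_i}-o(1)\Big)\|h\|^2\ge0.$$
The sign of $g$ and the continuity of $\nabla J_1$ give
$$\Theta(f)-\Theta(f_{v'}+h)\ge\big(\alpha-2p^{-2}-o(1)\big)\|k\|_1\ge0.$$
Since $\Theta(f_{v'})\ge\Theta(f_v)$, the array $f_v$ is a local minimizer. It is not global, because $\Theta(f_v)\ge\alpha(p+1)/2>\Theta(\delta_0)$.

Finally, (20) gives the bound on $\|f_v\|_\infty$. It also gives the bound on the misfit, since
$$R(f_v)^2\le\frac{p-1}{p^2}\sum_i(1-v_i)^2+\frac1{p^2}\Big(1+\sum_iv_i^2\Big).\qquad\blacksquare$$

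**Remark 5.1** Behrend [3] proved that the integers in $[0,M/2)$ contain a set of size $M^{1-o(1)}$ with no nontrivial three-term progression. Its Cartesian square is progression-free in $\mathbb Z_M^2$, so we may take $\sigma=M^{2-o(1)}$. Choose $M=p^{1/2+o(1)}$ with $\sigma\ge p+1$, and let $\alpha=3/p^2$. We obtain at least $\exp(N^{2/3-o(1)})$ spurious local minimizers, all with misfit tending to zero. Identifying translates and reflections divides this number by at most $2N^2$.

## 6 Conclusion

Sparsity alone does not make nonnegative sparse regularization for phase retrieval globally convergent. Every fixed object has spurious local minimizers and trapping sets in the ranges (A) and (B) of Theorem 3.1. On prime grids their misfit has the smallest order possible for a nonnegative array far from the solutions. For a point source with $\alpha=0$, the leading constant is also optimal.

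These results concern the model of [11], which has no support constraint. The minimizers we construct are spread across the grid, so a tight support constraint would exclude them. We have not estimated the probability that a random start is trapped, and we make no claim about any particular initialization.
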